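# Feature Lifetimes of a Nonlinear Contrastive Learning Model in the High Dimensional Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** This letter determines how long a single-neuron contrastive model with quadratic activation keeps a learned feature. In dimension $N$, online training is described by ordinary differential equations (ODEs), whose stable fixed points are read as the outcome of training. We show that a solution converging to a stable informative fixed point describes $n$ training steps if and only if $\log n=o(N^{1/3})$, and we find what happens later. First, feature $i$ is lost after $\exp\{(K\lambda_i/\lambda_1+o(1))N^{1/3}\log N\}$ steps, where $K$ is explicit and the rates $\lambda_i$ depend on the data only through second moments. For non-leading features, the lower bound assumes boundedness and a concavity condition. Second, a stable leading feature eventually displaces all others, even those with lower population loss. Finally, no Gaussian augmentation noise increases $K$, and only exactly opposite noises of variance at most one preserve it.

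## I. Introduction

Contrastive learning (CL) trains a network to respond similarly to two perturbed copies of a sample. Meng and Wang [1] studied a solvable version with one neuron, a few planted features and additive augmentation noise. When the dimension $N$ grows at a fixed learning rate, the overlaps with the features follow closed ODEs. They drew three conclusions from the fixed points: second moments decide learnability, higher moments help decide which feature is selected, and negatively correlated noise can improve recovery. These conclusions treat a stable fixed point as the end of training, although the limit covers only $O(N)$ steps. We ask how far in time they extend.

One line of earlier work derives such limits on $O(N)$ steps [2]–[4], recently for competing independent components [5]. The search from a random start has been followed for polynomially many steps [6], [7], and unlearning has been found inside limiting equations [8]. These results do not give the time needed to leave a stable fixed point.

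Another line treats metastability in fixed dimension as the noise vanishes. Azizian et al. [9], [10] obtain the long-run law and transition times of stochastic gradient descent (SGD) with sub-Gaussian gradient noise, and observe that the favored state need not minimize the loss. For stretched-exponential noise, Imkeller, Pavlyukevich and Wetzel [11] show that exit occurs by one big jump. Truncated jumps lead to exit by a fixed number of jumps [11], [12]. In the CL model the dimension diverges, the gradients are not sub-Gaussian, and the optimal escape constructed below uses a diverging number of jumps. To our knowledge, its lifetimes and long-run law have not been determined before.

Our contributions are the following.

- We find the exact time horizon of the ODE description and the logarithmic lifetime of a learned feature, including its constant.
- We prove that selection by higher moments is temporary. In the two-feature example of [1], training eventually abandons the feature that minimizes the population loss.
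- We optimize the lifetime constant over all covariances of the two augmentation noises.

The lower bounds use Hajek's drift method [13], with the truncation customary for stretched-exponential variables [14]. The upper bounds use the big-jump idea of [11] and the classical fact that exit from a repelling point follows the fastest direction [15]. The new ingredients are an escape route made of order $\log N$ large gradients and a Lyapunov function that proves this route optimal.

Section II specifies the model. Section III states the horizon and lifetime theorems, Section IV treats feature selection and noise, and Section V concludes. The supplementary material proves the theorems without relying on results from [1].

## II. Models for the Analysis

### A. Data Model

Let $U\in\mathbb R^{N\times d}$ have orthonormal columns $u_1,\dots,u_d$, called features. A sample is
$$x=Uc+x^\perp,\qquad x^\perp\sim\mathcal N(0,I-UU^\top),$$
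with hidden vector $c\in\mathbb R^d$ independent of $x^\perp$. Put
$$\nu_i=\mathbb Ec_i^2-1,\qquad \kappa_i=\mathbb Ec_i^4-3(\mathbb Ec_i^2)^2 .$$

### B. One-Layer Contrastive Model

The two views of $x$ are $x^{(j)}=x+\gamma^{(j)}$, $j=1,2$. Each step draws $m$ fresh samples and updates a unit vector $w$ by
$$w^+=\frac{w+G/N}{|w+G/N|},\qquad G=\frac\tau m\sum_{b=1}^m\nabla_w\Big[(w^\top x_b^{(1)})^2(w^\top x_b^{(2)})^2\Big].\tag{1}$$
After rescaling by $\sqrt N$, this is the quadratic model of [1, Sec. IV], without mean removal or prior.

## III. Long-Time Training Dynamics

### A. Assumptions

A.1 *Fixed parameters.* The numbers $d$, $m$, $\tau>0$ and the law of $c$ do not depend on $N$.

A.2 *Hidden variables.* The $c_i$ are independent, symmetric, nondegenerate and sub-Gaussian.

A.3 *Augmentation.* The coordinate pairs of $(\gamma^{(1)},\gamma^{(2)})$ have law $\mathcal N(0,S)$, independently across coordinates and samples, and independently of the data. The fixed matrix $S\succeq0$ may be zero.

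These assumptions cover the Gaussian and three-point hidden variables and both noise designs used in [1].

### B. Order Parameters and Their ODEs

Let $q=U^\top w$ and $Q_i=q_i^2$, and write $q(k)$ for the value at step $k$. Choose $a_1,a_2\in\mathbb R^3$ with first entries $1$ and $a_j^\top a_l=1+S_{jl}$. With independent standard normal $g_0,g_1,g_2$, define
$$H(v)=(a_1^\top v)^2(a_2^\top v)^2,\qquad v=\big(c^\top q+\sqrt{1-|q|^2}\,g_0,\ g_1,\ g_2\big).$$
Put $s=1+\sum_i\nu_iQ_i$. The population loss is $-\Phi$, where
$$\Phi=\mathbb EH(v)=(s+S_{11})(s+S_{22})+2(s+S_{12})^2+\sum_i\kappa_iQ_i^2 .$$
Let $\Lambda=\frac{\tau^2}{m}\mathbb E|\nabla H(v)|^2$, which is a polynomial in $Q$. The limiting ODEs are $\dot q=h(q)$, with
$$h_i=\tfrac12q_iF_i,\qquad F_i=8\tau\Big(p_i-\sum_jQ_jp_j\Big)-\Lambda,\qquad p_i=(3s+\bar S)\nu_i+\kappa_iQ_i,\tag{2}$$
and $\bar S=\frac12(S_{11}+S_{22})+2S_{12}$. The growth rate of $Q_i$ at the origin is
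$$\lambda_i=F_i(0)=8\tau(3+\bar S)\nu_i-\Lambda(0).$$
It depends on $c$ only through $\mathbb Ec_i^2$, and $\lambda_i>0$ is learnability in the sense of [1]. We assume that the largest rate is unique, and label the features so that
$$\lambda_1>\lambda_2\ge\dots\ge\lambda_d .$$
When $3+\bar S>0$, this is the order of decreasing variance.

Let $f_i(y)=F_i(ye_i)$ be the restriction of $F_i$ to the $i$th axis of $Q$-space. If $\lambda_i>0$, then $f_i$ has a smallest positive zero $Q_i^*<1$, since $f_i(1)=-\Lambda(e_i)<0$. We call feature $i$ **stable** if $\lambda_i>0$ and the fixed point $\sqrt{Q_i^*}\,e_i$ is linearly stable, that is,
$$f_i'(Q_i^*)<0,\qquad F_j(Q_i^*e_i)<0\quad(j\ne i).$$

### C. Time Horizon of the ODEs

**Theorem 1.** *Let $\bar q(t)$ solve (2) and converge to a linearly stable fixed point $q^*\neq0$. Suppose $q(0)\to\bar q(0)$ as $N\to\infty$, and let $n=n_N\ge1$. Then*
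$$\max_{k\le n}|q(k)-\bar q(k/N)|\to0\quad\text{in probability}$$
*if and only if $\log n=o(N^{1/3})$.*

### D. Lifetime of a Learned Feature

A deviation from the ODEs need not destroy a stable feature, because the neuron can grow back along the same axis. We say that feature $i$ is lost when its overlap changes sign or is overtaken:
$$T_i=\min\{k:\ q_i(k)\le0\ \text{ or }\ |q_j(k)|\ge q_i(k)\text{ for some }j\ne i\}.$$
Define
$$\rho=\frac{|1+S_{12}|+\sqrt{(1+S_{11})(1+S_{22})}}2,\qquad \mu=\min_{J>0}\frac{J^{1/3}}{\log(1+J)}\approx0.889,$$
$$K_0=\frac12\Big(\frac{m}{4\tau\rho^2}\Big)^{2/3},\qquad K=\frac23\,\mu K_0,\qquad L_N=N^{1/3}\log N .$$
The minimum defining $\mu$ is attained at $J_*\approx15.8$.

**Theorem 2.** *Let feature $i$ be stable and let $q(0)\to\sqrt{Q_i^*}\,e_i$. Suppose that $i=1$, or that $c_i$ is bounded and $f_i$ is concave on $[0,Q_i^*]$. Then*
$$\frac{\log T_i}{N^{1/3}\log N}\ \longrightarrow\ K\,\frac{\lambda_i}{\lambda_1}\qquad\text{in probability.}\tag{3}$$
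*The upper bound in (3) holds for every stable feature.*

Since $f_i''=-16\tau(\kappa_i+3\nu_i^2)+O(\tau^2/m)$, concavity holds whenever $\kappa_i>0$ and $\tau/m$ is small. Higher moments affect whether a feature is stable, but they do not appear in (3).

The formula has a simple interpretation. A preactivation of order $N^{1/6}$ produces an update of length $\sqrt J$ almost orthogonal to $w$. Normalization then divides every $Q_j$ by about $1+J$. For small $q$, such a *kick* has probability about $\exp\{-K_0(JN)^{1/3}\}$. The cheapest way to reach $Q_i=N^{-\alpha}$ is a run of kicks of size $J_*$. Ordinary fluctuations can then supply $Q_1=N^{-2/3}$ at a cost of lower order. Feature 1 wins the subsequent regrowth if $\alpha>\frac23\lambda_i/\lambda_1$.

## IV. Analysis of the Long-Time Dynamics

### A. Second moments decide which feature survives

Write $\lambda^+=\max(\lambda,0)$, with $\lambda_2^+=0$ if $d=1$.

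**Theorem 3.** *The following limits hold in probability, uniformly over the initial weights.*

*(a) If feature 1 is stable and $\liminf(\log n)/L_N>K\lambda_2^+/\lambda_1$, then $Q(n)\to Q_1^*e_1$.*

*(b) If $\lambda_1<0$ and $(\log n)/N^{1/3}\to\infty$, then $q(n)\to0$.*

*In particular, every invariant law of (1) concentrates at the corresponding limit as $N\to\infty$.*

Beyond A.2, part (a) places no condition on the higher moments of the competing features. Its threshold is exact whenever Theorem 2 applies to feature 2. Part (b) holds even if the ODEs also have a stable informative fixed point. In that case Theorem 1 shows that the order $N^{1/3}$ cannot be lowered.

### B. Training can abandon the feature with the lowest loss

Take the example of [1, Sec. IV-B]. There $S=0$, $c_1\sim\mathcal N(0,1.2)$, and $c_2$ equals $\pm\sqrt{5.5}$ with probability $0.1$ each and is otherwise zero. With $\vartheta=\tau/m$, equation (2) gives
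$$\frac{f_1(y)}{8\tau}=(1+0.2y)\big[0.6(1-y)-30\vartheta(1+0.2y)^2\big],$$
$$\frac{f_2(y)}{8\tau}=(1-y)(0.3+2.45y)-2\vartheta\,(15+4.5y+36.75y^2-22.975y^3).$$
Both features are learnable exactly when $\vartheta<0.01$, which we assume.

The zero of $f_1$ is simple, and $F_2-F_1=-2.4\tau(1+0.2y)<0$ on the first axis. So feature 1 is stable. On $[0,1]$ we have $f_2''/(8\tau)\le-4.9+128.7\vartheta<0$. Also $f_2(0.7)/(8\tau)>0.604-56.6\vartheta>0$, so $Q_2^*>0.7$. On the second axis, $F_1-F_2=8\tau(0.3-2.39y)$ is negative at $Q_2^*$. Theorem 2 therefore applies to both features, and
$$\frac{\log T_1}{L_N}\to K,\qquad \frac{\log T_2}{L_N}\to K\,\frac{1-100\vartheta}{2-100\vartheta}<\frac K2 .$$
At the first fixed point $\Phi<4.32$, whereas at the second $\Phi>4.62$. Feature 2 thus has the lower loss, and [1] finds that it has the larger attraction region. Nevertheless, Theorem 3 shows that feature 1 replaces it.

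### C. Correlated noise cannot raise the lifetime constant

**Proposition 4.** *For fixed $\tau$ and $m$, we have $K(S)=\rho^{-4/3}K(0)\le K(0)$. Equality holds if and only if $\gamma^{(2)}=-\gamma^{(1)}$ and $S_{11}\le1$.*

*Proof.* The matrix $A=\frac12(a_1a_2^\top+a_2a_1^\top)$ has eigenvalues $0$ and $\frac12(a_1^\top a_2\pm|a_1||a_2|)$. Hence $\rho=\|A\|\ge A_{11}=1$. If $\rho=1$, then $e_1$ is an eigenvector. Since $Ae_1=(a_1+a_2)/2$, the last two entries of $a_1$ and $a_2$ are opposite, which means $\gamma^{(2)}=-\gamma^{(1)}$. For opposite noises, $\rho=\max(1,S_{11})$. ∎

Independent noises of variance $\sigma^2$ multiply $K$ by $(1+\sigma^2/2)^{-4/3}$. Weak opposite noises give $\Lambda(0)=\frac{16\tau^2}m(15-6\sigma^2+O(\sigma^4))$, a variance reduction of the kind found in [1], but leave $K$ unchanged. By continuity, a correlation slightly above $-1$ reduces $\Lambda(0)$ and also strictly reduces $K$.

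## V. Conclusion

The fixed-point description of quadratic CL extends to $\exp\{o(N^{1/3})\}$ steps and no further. Stable features survive longer, with logarithmic lifetimes of order $N^{1/3}\log N$ under the conditions of Theorem 2. On that scale second moments govern selection, and Gaussian augmentation cannot improve the leading lifetime constant.

These times far exceed practical training budgets, so the results mark the limits of the theory rather than predict failures in practice. We have not determined the lifetime of a non-leading feature when the boundedness or concavity condition fails.

---

# Supplementary Material

Section S-I analyzes one step. Section S-II constructs the escape routes, Section S-III proves the matching confinement bound, and Section S-IV deduces the theorems.

A *state* is a point $q$ of the closed unit ball. All estimates are for large $N$. Constants $C$ and $o(1)$ terms are uniform over the states considered. "W.h.p." means with probability tending to one, uniformly over the stated initial states. For a function $\Psi$, write $\dot\Psi=\nabla\Psi^\top h$ and $\Delta=\Psi(q^+)-\Psi(q)$.

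## S-I. One-Step Estimates

### A. Exact form of the update

Write $x^{(j)}=Za_j$, where $Z=[x,\xi_1,\xi_2]$ and $\xi_1,\xi_2$ are independent standard Gaussian vectors. Then $v_b=Z_b^\top w$ has the law of $v$, and
$$G=\frac\tau m\sum_bZ_b\nabla H(v_b).$$
With $A$ as in Proposition 4, $H(v)=(v^\top Av)^2$. Therefore
$$|\nabla H(v)|=4|v^\top Av|\,|Av|\le4\rho^2|v|^3,\tag{S-1}$$
with equality along a unit eigenvector $v_*$ of $A$.

Write $w=Uq+\sqrt{1-|q|^2}\,u_0$ with $u_0$ a unit vector orthogonal to the features, and let $V=\operatorname{span}(u_0,\dots,u_d)$. Let $\omega$ collect the coordinates along $u_0,\dots,u_d$ of all columns of all $Z_b$. It is a sub-Gaussian vector of fixed dimension whose law depends on neither $N$ nor $q$. The following are functions of $(q,\omega)$:
$$Y=U^\top G,\quad B=w^\top G,\quad W=|P_VG|^2,\quad D=\frac{\tau^2}{m^2}\sum_b|\nabla H(v_b)|^2,\quad X=\sum_b|v_b|^2 .$$
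Euler's identity gives $B=\frac{4\tau}m\sum_bH(v_b)\ge0$. From (S-1),
$$|Y|+B\le C|\omega|^4,\qquad W\le C|\omega|^8,\qquad 2K_0D^{1/3}\le X\le|\omega|^2.\tag{S-2}$$

Given $\omega$, the component of $G$ in $V^\perp$ is $\mathcal N(0,DI)$. Hence $q(k)$ is a Markov chain with transition
$$q^+=e^{-\ell/2}\Big(q+\frac YN\Big),\qquad \ell=\log\Big(1+\frac{2B+D\chi}N+\frac W{N^2}\Big)\ge0,\tag{S-3}$$
where $N\chi\sim\chi^2_{N-d-1}$ is independent of $\omega$.

Taking the spherical gradient of $\Phi$ gives
$$\mathbb EY-q\,\mathbb EB=\tau(I-qq^\top)\nabla_q\Phi .$$
Since $\partial_{q_i}\Phi=4q_ip_i$ and $\mathbb ED=\Lambda$, the field in (2) equals
$$h=\mathbb EY-\big(\mathbb EB+\tfrac12\Lambda\big)q.\tag{S-4}$$

The first entry of $v$ is nonzero with positive probability, and $\partial_1H(z,0,0)=4z^3$. Thus $\Lambda>0$ on the closed ball. Along the ODEs,
$$\tfrac{d}{dt}|q|^2=8\tau(1-|q|^2)\sum_jQ_jp_j-\Lambda|q|^2.\tag{S-5}$$
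This is strictly negative near the unit sphere. In particular, the ball is forward invariant and all fixed points are interior.

### B. Mean and variance of an increment

Call $\Psi=\Psi_N$ *admissible at scale* $\delta\in(0,1]$ if
$$\psi(t,y)=\Psi\big(e^{-t/2}(q+\delta y)\big)$$
has first and second derivatives bounded uniformly in $N$, $|q|\le1$, $t\ge0$ and $y\in\mathbb R^d$. We use linear combinations of two examples.

- A fixed smooth function, cut off outside the ball of radius 2, is admissible at every scale.
- For a coordinate projection $P$, the function $\log(\delta^2+|Pq|^2)$ is admissible at scale $\delta$. Indeed, $\varphi(x)=\log(1+|x|^2)$ satisfies $(1+|x|)|\nabla\varphi|+(1+|x|)^2|\nabla^2\varphi|\le C$.

**Lemma S1.** *If $\Psi$ is admissible at scale $\delta$, then*
$$|\Delta|\le\frac{C(1+\chi)(1+|\omega|^8)}{N\delta},\qquad \mathbb E\Delta=\frac{\dot\Psi(q)}N+O\big((N\delta)^{-2}\big).\tag{S-6}$$
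*If also $\delta\ge N^{-2/5}$ and $n=O(N\log N)$, then, uniformly in $q(0)$,*
$$\max_{k\le n}\Big|\Psi(q(k))-\Psi(q(0))-\frac1N\sum_{j<k}\dot\Psi(q(j))\Big|\to0\quad\text{in probability.}\tag{S-7}$$

*Proof.* We have $\Delta=\psi(\ell,Y/(N\delta))-\psi(0,0)$, which gives the first bound. Taylor's formula, (S-4) and $\mathbb E\ell=(2\mathbb EB+\Lambda)/N+O(N^{-2})$ give the second. Over $n$ steps, the accumulated bias and the martingale variance are both $O(n/(N\delta)^2)=o(1)$. Doob's inequality yields (S-7). ∎

Applying (S-7) to the coordinates and using Gronwall's inequality proves *finite-time convergence*: for fixed $t$, the chain follows (2) up to step $tN$ with error $o(1)$ w.h.p., uniformly in the initial state.

### C. Exponential moments

Call a step *good* if the event
$$\mathcal G=\{|\omega|\le N^{1/6}\log N,\ \chi\le1+N^{-1/4}\}$$
occurs. Sub-Gaussian and chi-square tail bounds give $\mathbb P(\mathcal G^c)\le\exp(-N^{1/3}\log^2N/C)$. So if $\log n=O(L_N)$, the first $n$ steps are all good w.h.p. On a good step,
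$$\ell\le\ell_N:=7\log\log N,\qquad |Y|/N\le CN^{-1/3}\log^4N.\tag{S-8}$$

**Lemma S2.** *Fix $\varepsilon>0$ and $0\le\beta<\beta'$. Let $\Psi$ be admissible at a scale $\delta\ge N^{-1/3+\varepsilon}$, and let $1\le\theta\le N^{1/3}\log^2N$. Consider states $q$ such that*

*(i) $\theta\,[\Psi(e^{-t/2}q)-\Psi(q)]\le\beta\mu K_0N^{1/3}t$ for $0\le t\le\ell_N$;*

*(ii) $\mathbb Ee^{\beta'X/2}\le C$.*

*Uniformly over these states,*
$$\mathbb E[e^{\theta\Delta};\mathcal G]\le1+\frac\theta N\big(\dot\Psi(q)+o(1)\big).$$

*Proof.* On $\mathcal G$, condition (i) and admissibility give
$$\theta\Delta\le\beta\mu K_0N^{1/3}\ell+\frac{C\theta|Y|}{N\delta},\qquad \ell\le\log\Big(1+\frac{D\chi}N\Big)+\frac{2B}N+\frac W{N^2}.$$
By the definition of $\mu$ and (S-2),
$$\mu K_0N^{1/3}\log(1+D\chi/N)\le K_0(D\chi)^{1/3}\le\chi^{1/3}X/2 .$$
On $\mathcal G$, each of $N^{-2/3}B$, $N^{-5/3}W$ and $\theta|Y|/(N\delta)$ is at most $o(1)|\omega|^2$, again by (S-2). Thus
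$$\theta\Delta\le\beta X/2+o(1)|\omega|^2 .$$
Hölder's inequality, (ii) and (S-6) now give
$$\theta^2\,\mathbb E[\Delta^2e^{\theta\max(\Delta,0)};\mathcal G]\le\frac{C\theta^2}{(N\delta)^2}=o(\theta/N).$$
By (S-6) and Cauchy–Schwarz, $\mathbb E[\Delta;\mathcal G]=(\dot\Psi+o(1))/N$. The claim follows from $e^x\le1+x+x^2e^{\max(x,0)}$. ∎

We use two sufficient conditions for (ii).

- **(T1)** There is $\beta_0>0$ such that (ii) holds at every state with $\beta'=\beta_0$, because $X\le|\omega|^2$.
- **(T2)** For every $\beta'<1$ there is $\eta_0>0$ such that (ii) holds whenever $\sum_{j:\,c_j\text{ unbounded}}Q_j\le\eta_0$.

To check (T2), choose $\sigma>0$ with $\beta'(1+\sigma)<1$. The first entry $z$ of $v$ satisfies
$$z^2\le(1+\sigma)g_0^2+(1+1/\sigma)(C+2\eta_0|c|^2).$$
Independence and sub-Gaussianity then give (ii) for small $\eta_0$.

### D. From one step to many steps

The next lemma is the drift argument of [13].

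**Lemma S3.** *Let $\zeta$ be the first exit time from a set $\mathcal D$. Suppose $\varepsilon_0\theta\ge1$ and*
$$\mathbb E[e^{\theta\Psi(q^+)};\mathcal G]\le e^{-\varepsilon_0\theta/N}e^{\theta\Psi(q)}+e^{\theta M_0}\qquad(q\in\mathcal D).$$
*Then for all $k$ and $M$,*
$$\mathbb P\big(\Psi(q(k))\ge M,\ k\le\zeta,\ \text{first $k$ steps good}\big)\le e^{\theta(\Psi(q(0))-M-\varepsilon_0k/N)}+2Ne^{\theta(M_0-M)}.\tag{S-9}$$
*The sum of these bounds over $k\le n$ is at most*
$$2Ne^{\theta(\Psi(q(0))-M)}+2N(n+1)e^{\theta(M_0-M)}.\tag{S-10}$$

*Proof.* Let $E_k$ be the expectation of $e^{\theta\Psi(q(k))}$ on the event that $k\le\zeta$ and the first $k$ steps are good. Then $E_{k+1}\le e^{-\varepsilon_0\theta/N}E_k+e^{\theta M_0}$. Iterate, use $\sum_{j\ge0}e^{-j/N}\le2N$, and apply Markov's inequality. ∎

**Lemma S4 (fixed barrier).** *Fix a smooth $\Psi$, a level $M$ and $\eta>0$. Suppose $\dot\Psi$ is at most a negative constant on $\mathcal D\cap\{\Psi\ge M-2\eta\}$, and $\Psi(q(0))\le M-2\eta$. Then w.h.p. $\Psi(q(k))<M$ for all $k\le n\wedge\zeta$, in either of two cases:*

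*(a) $\log n=o(N^{1/3})$;*

*(b) $\log n=O(L_N)$, and $\Psi(e^{-t/2}q)\le\Psi(q)$ for all states $q$ and all $t\ge0$.*

*Proof.* Take $\theta$ to be a small multiple of $N^{1/3}$ in case (a), and $N^{1/3}\log^2N$ in case (b). By (T1), Lemma S2 applies at every state. It gives the contraction in Lemma S3 where $\Psi\ge M-2\eta$, and it gives $\mathbb E[e^{\theta\Delta};\mathcal G]\le2$ elsewhere. So Lemma S3 applies with $M_0=M-\eta$, and (S-10) tends to zero. ∎

## S-II. Construction of the Escape Routes

We repeatedly use one consequence of the Markov property. If from every state a set is reached within $N^2$ steps with probability at least $p$, then it is avoided for $n$ steps with probability at most $(1-p)^{\lfloor n/N^2\rfloor}$. We call this *repetition*.

### A. Large gradients shrink all overlaps

**Lemma S5 (kick).** *Fix $0<J<J'$ and $\eta>0$. If $|q|^2\le1-\eta$, then*
$$\mathbb P\Big(|q^+|\le\frac{|q|}{\sqrt{1+J}}+CN^{-1/3}\Big)\ge\exp\Big(-\frac{K_0(J'N)^{1/3}}{1-|q|^2}\Big).$$

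*Proof.* Let $J''=(J+J')/2$ and $t^2=2K_0(J''N)^{1/3}$. Require the variables $g_0,g_1,g_2$ of the first sample to lie within distance one of
$$tv_{*,1}/\sqrt{1-|q|^2},\qquad tv_{*,2},\qquad tv_{*,3},$$
respectively. Require also that the remaining components of $\omega$ be bounded by a large constant, and that $\chi\ge1-N^{-1/4}$. These requirements are independent, and together have probability at least
$$\exp\Big(-\frac{t^2}{2(1-|q|^2)}-Ct\Big).$$
This exceeds the claimed bound. On this event the first sample has $v=tv_*+O(1)$, so equality in (S-1) gives $D\ge(1-o(1))J''N$. Hence $\ell\ge\log(1+J)$. Finally $|Y|\le Ct^4\le CN^{2/3}$, and (S-3) finishes the proof. ∎

**Lemma S6 (descent).** *The following hold from every initial state.*

*(a) For each $\varepsilon>0$, we have $|q(N+1)|\le\varepsilon$ with probability at least $e^{-CN^{1/3}}$.*

*(b) For $0<\alpha\le2/3$ and $\varepsilon>0$, the chain reaches $|q|\le CN^{-\alpha/2}$ within $2N$ steps with probability at least $\exp\{-(\frac32\alpha K+\varepsilon)L_N\}$.*

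*Proof.* By (S-5) and finite-time convergence, there is $\eta>0$ such that $|q(N)|^2\le1-\eta$ w.h.p. One further kick with large $J$ proves (a).

For (b), require $n=\lceil\alpha\log N/\log(1+J_*)\rceil$ consecutive kicks with $J=J_*$. After $j$ of them,
$$|q|\le x_j:=(1+J_*)^{-j/2}\sqrt{1-\eta}+CN^{-1/3}.$$
Thus $x_j^2\le1-\eta/2$, $x_n\le CN^{-\alpha/2}$, and $\sum_{j<n}(1-x_j^2)^{-1}=n+O(1)$. The run has probability at least
$$\exp\{-(n+O(1))K_0(J'N)^{1/3}\}.$$
Take $J'$ close to $J_*$ and use $\mu K_0=\frac32K$. ∎

### B. Small fluctuations move the leading overlap

**Lemma S7 (push).** *Fix $C_1\ge1$ and $0<\alpha\le2/3$. Suppose $|q(0)|\le C_1N^{-\alpha/2}$ and $|q_1(0)|\le C_1N^{-1/3}$. With probability at least $e^{-CN^{1/3}}$, some $k\le N$ satisfies*
$$q_1(k)\le-N^{-1/3},\qquad|q(k)|\le CN^{-\alpha/2}.$$

*Proof.* Let $\phi=\frac12(\operatorname{sgn}Y_1-\mathbb E\operatorname{sgn}Y_1)$, a centered function of $(q,\omega)$ with $|\phi|\le1$. At $q=0$, the vectors $Z_b^\top u_1$ are centered, have nonsingular covariance, and are independent of the $v_b$. So $\mathbb EY_1=0<\mathbb E|Y_1|$ there. By continuity, for all small $|q|$,
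$$\mathbb E[\phi Y_1]\ge\tfrac12\big(\mathbb E|Y_1|-|\mathbb EY_1|\big)\ge\varepsilon_0>0 .$$

Define $\mathbb P'$ by giving each of the first $N$ steps the conditional density $1-C_2N^{-1/3}\phi$, with $C_2$ chosen below. Its relative entropy with respect to $\mathbb P$ is at most $N(C_2N^{-1/3})^2=C_2^2N^{1/3}$.

Apply (S-6) to $\Psi=\log(\delta^2+|q|^2)$ with $\delta=N^{-\alpha/2}\ge N^{-1/3}$. Since $|\dot\Psi|\le C$, we get $\mathbb E'\Delta\le C/N$ and $\mathbb E'\Delta^2\le CN^{-4/3}$. By Doob's inequality, $|q(k)|\le CN^{-\alpha/2}$ for all $k\le N$, w.h.p. under $\mathbb P'$.

By (2) and (S-4), $\mathbb EY_1=O(|q_1|)$. So for small $|q|$, equation (S-3) gives
$$N\,\mathbb E'[q_1^+-q_1]\le C_3|q_1|-\varepsilon_0C_2N^{-1/3}+O(1/N),$$
with $C_3$ independent of $C_2$. Choose $C_2$ so that this is at most $-4C_1N^{-1/3}$ whenever $|q_1|\le2C_1N^{-1/3}$. The martingale part of $q_1$ is $O_{\mathbb P'}(N^{-1/2})$ uniformly over $N$ steps. Therefore, w.h.p. under $\mathbb P'$, the coordinate $q_1$ leaves this interval through its lower end by step $N$.

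The desired event $E$ thus has $\mathbb P'(E)\ge1/2$. The entropy inequality
$$\mathbb P'(E)\log\frac1{\mathbb P(E)}\le \mathrm{KL}(\mathbb P'\|\mathbb P)+\log2$$
gives the claim. ∎

### C. The leading feature wins the regrowth

**Lemma S8.** *Suppose $\lambda_1>0$. Let $\mathcal I\subseteq\{2,\dots,d\}$, put $\lambda=\max(0,\max_{j\in\mathcal I}\lambda_j)$, and let $K'>K\lambda/\lambda_1$. For each sufficiently small $\eta>0$ there is $\varepsilon_0>0$ such that, from every state, the chain w.h.p. visits*
$$\{\eta\le|q|^2\le2\eta,\quad Q_j\le N^{-\varepsilon_0}\text{ for all }j\in\mathcal I\}$$
*within $e^{K'L_N}$ steps.*

*Proof.* Choose $\alpha<2/3$ with $\alpha>\frac23\lambda/\lambda_1$ and $\frac32\alpha K<K'$. Fix $K''\in(\frac32\alpha K,K')$. Use Lemma S6(b), followed by Lemma S7 if $|q_1|<N^{-1/3}$. With probability at least $e^{-K''L_N}$, within $3N$ steps we reach a state with
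$$|q|^2\le CN^{-\alpha},\qquad Q_1\ge N^{-2/3}.$$

Restart time there. Choose $0<\varepsilon<\lambda_1/2$ with
$$\alpha>\frac23\cdot\frac{\lambda+\varepsilon}{\lambda_1-2\varepsilon}.$$
Take $\eta$ so small that $|F_j-\lambda_j|\le\varepsilon$ for all $j$ when $|q|^2\le\eta$. Let $\zeta$ be the first time that $|q|^2\ge\eta$.

Apply (S-7) with $\delta=N^{-2/5}$ to
$$\Psi_j=\log(\delta^2+Q_j),\qquad\dot\Psi_j=\frac{Q_jF_j}{\delta^2+Q_j}.$$
W.h.p. all errors are at most one for $n=CN\log N$ steps, with $C$ as large as we wish. On this event, induction on $k\le\zeta\wedge n$ gives
$$\Psi_1(q(k))\ge-\tfrac23\log N-1+(\lambda_1-2\varepsilon)k/N .$$
Indeed, this bound at earlier times keeps $Q_1\gg\delta^2$, and hence $\dot\Psi_1\ge\lambda_1-2\varepsilon$. Since $\Psi_1\le\log2$, it follows that
$$\zeta/N\le\frac{\frac23\log N+2}{\lambda_1-2\varepsilon}.$$
For $j\in\mathcal I$ we then have
$$\Psi_j(q(\zeta))\le-\alpha\log N+C+(\lambda+\varepsilon)\zeta/N\le-\varepsilon_0\log N .$$
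Applying (S-7) to $|q|^2$ shows that the overshoot at $\zeta$ is $o(1)$. The target is therefore reached within $N^2$ steps with probability at least $\frac12e^{-K''L_N}$. Repetition completes the proof. ∎

## S-III. Confinement near a Learned Feature

Fix a feature $i$ satisfying the hypotheses of Theorem 2, and let $0<K'<K\lambda_i/\lambda_1$. Take $r=1$ if $i=1$, and $r>\lambda_1/\lambda_i$ otherwise. We can choose $r$, $\beta\in(0,1)$ and $\varepsilon\in(0,1/3)$ so that
$$\beta\mu K_0\,\frac{2/3-2\varepsilon}{r}>K'.\tag{S-11}$$
Put $\delta=N^{-1/3+\varepsilon}$ and $R=\sum_{j\ne i}Q_j$. The Lyapunov function is
$$\Psi=\frac1r\log\Big(1+\frac R{\delta^2}\Big)-\log(\delta^2+Q_i),\tag{S-12}$$
which is admissible at scale $\delta$.

Choose a small $\eta>0$ such that $Q_i^*+3\eta<1$ and $f_i<0$ on $(Q_i^*,Q_i^*+3\eta]$. Then choose a small $\eta'\in(0,1/2)$, and set
$$M_N=\frac2r\log\frac1\delta+\log\eta',\qquad\mathcal D=\{Q_i<Q_i^*+3\eta,\ \Psi<M_N\}.$$
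The condition $\Psi<M_N$ says $(\delta^2+R)^{1/r}<\eta'(\delta^2+Q_i)$. Since $r\ge1$, on $\mathcal D$ we have
$$\delta^2+R<\eta'(\delta^2+Q_i)\le\eta',\qquad\text{and hence}\qquad Q_i>\delta^2+R.\tag{S-13}$$

**Lemma S9.** *Let $\eta$ and then $\eta'$ be sufficiently small. Suppose initially that $R\to0$, that $Q_i\le Q_i^*+\eta$, and that $Q_i$ is bounded away from zero. Then w.h.p. the chain stays in $\mathcal D$, and $q_i$ keeps its sign, for $e^{K'L_N}$ steps.*

*Proof.* **Step 1: drift.** On the segment $\{ye_i:0\le y\le Q_i^*\}$, the difference $F_i-F_j=8\tau(p_i-p_j)$ is affine in $y$. Hence, for $j\ne i$,
$$rF_i-F_j=(r-1)f_i+(F_i-F_j)$$
is concave there. Its endpoint values $r\lambda_i-\lambda_j$ and $-F_j(Q_i^*e_i)$ are positive. So there is $\varepsilon_1\in(0,\lambda_i/2]$ such that $F_j/r\le F_i-\varepsilon_1$ in a neighborhood of the segment. This neighborhood contains $\mathcal D$ for small $\eta,\eta'$.

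Let $\pi=R/(\delta^2+R)$. By (S-13), on $\mathcal D$,
$$\dot\Psi=\frac{\sum_{j\ne i}Q_jF_j}{r(\delta^2+R)}-\frac{Q_iF_i}{\delta^2+Q_i}\le-\varepsilon_1\pi-(1-\pi)F_i+\eta'\sup|F_i| .$$
If $\Psi>M_1$, then $1-\pi\le e^{-M_1/2}$ or $Q_i\le e^{-M_1/2}$. In the second case $F_i\ge\varepsilon_1$, provided $M_1$ is large and $\eta'$ is small. In both cases, for a large constant $M_1$ and small $\eta'$,
$$\dot\Psi\le-\varepsilon_1/2\qquad\text{on }\mathcal D\cap\{\Psi>M_1\}.\tag{S-14}$$

**Step 2: effect of kicks.** Direct differentiation gives
$$\frac d{dt}\Psi(e^{-t/2}q)\le1-\frac1r\,\frac{e^{-t}R}{\delta^2+e^{-t}R}\le1.\tag{S-15}$$
Set $\theta=\beta\mu K_0N^{1/3}$, so that condition (i) of Lemma S2 holds. Let $\eta_0$ come from (T2) with $\beta'=(1+\beta)/2$, and take $\eta'\le\eta_0/2$. We claim that Lemma S2 applies throughout $\mathcal D\cap\{\Psi>\sqrt{\log N}\}$.

If $c_i$ is bounded or $Q_i\le\eta_0/2$, this follows from (T2). Otherwise $i=1$, $r=1$, and
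$$1+R/\delta^2\ge\tfrac12\eta_0e^{\sqrt{\log N}} .$$
The middle expression in (S-15) is then $o(1)$ for all $t\le\ell_N$. So (i) holds with $\beta_0/2$ in place of $\beta$, for the same $\theta$, and (T1) applies. This proves the claim.

**Step 3: exit through $\Psi\ge M_N$.** By Steps 1 and 2,
$$\mathbb E[e^{\theta\Delta};\mathcal G]\le e^{-\varepsilon_1\theta/(4N)}\qquad\text{on }\mathcal D\cap\{\Psi>\sqrt{\log N}\}.$$
On the rest of $\mathcal D$, (S-8) shows that a good step gives
$$\Psi(q^+)\le\sqrt{\log N}+C\log\log N\le2\sqrt{\log N}.$$
So Lemma S3 applies with $M_0=2\sqrt{\log N}$. The initial conditions give $\Psi(q(0))\le M_N-1$. Moreover,
$$\theta(M_N-M_0)=\Big(\beta\mu K_0\frac{2/3-2\varepsilon}r+o(1)\Big)L_N .$$
By (S-11), the bound (S-10) tends to zero for $M=M_N$ and $n\le e^{K'L_N}$.

**Step 4: the other exit and the sign.** For small $\eta'$, the drift $\dot Q_i=Q_iF_i$ is at most a negative constant on $\mathcal D\cap\{Q_i\ge Q_i^*+\eta\}$. Lemma S4(b), applied to $Q_i$, excludes exit through $Q_i\ge Q_i^*+3\eta$.

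Finally, $|q_i|>\delta$ on $\mathcal D$, whereas $|Y|/N=o(\delta)$ on a good step. By (S-3), such a step preserves the sign of $q_i$. ∎

## S-IV. Proofs of the Theorems

**Proof of Theorem 1.** Suppose $\log n=o(N^{1/3})$. Linear stability provides a positive definite quadratic form $\Psi$ in $q-q^*$ with $\dot\Psi\le-\Psi/C$ near $q^*$. Fix a small $\eta>0$, and choose $t_0$ so that $\Psi(\bar q(t))\le\eta/2$ for $t\ge t_0$. Finite-time convergence handles the first $\lceil t_0N\rceil$ steps and w.h.p. leaves $\Psi\le\eta$. Lemma S4(a), with $\mathcal D=\{\Psi<3\eta\}$, then keeps $\Psi<3\eta$ up to step $n$. The error is $O(\sqrt\eta)$, and $\eta$ is arbitrary.

Conversely, suppose $\log n\ge\varepsilon N^{1/3}$ along a subsequence. We have $0<|q^*|<1$. Choose $J<J'$ so small that the event of Lemma S5 has probability at least $p=e^{-\varepsilon N^{1/3}/2}$ near $q^*$. Then choose a ball around $q^*$ so small that this event takes each of its points outside it. The chain remains in the ball throughout steps $n/2$ to $n$ with probability at most $(1-p)^{n/2-1}\to0$. On those steps $\bar q(k/N)\to q^*$ uniformly, so the approximation fails. ∎

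**Proof of Theorem 2.** Lemma S9 and (S-13) show that $T_i>e^{K'L_N}$ w.h.p. for every $K'<K\lambda_i/\lambda_1$. This is the lower bound.

For the upper bound with $i=1$, combine Lemma S6(b) at $\alpha=2/3$ with Lemma S7. For any $\varepsilon>0$, every state reaches $\{q_1<0\}$ within $3N$ steps with probability at least $e^{-(K+\varepsilon)L_N}$. Repetition gives $\log T_1\le(K+2\varepsilon)L_N$ w.h.p.

For $i\ge2$, apply Lemma S8 with $\mathcal I=\{i\}$. In its target set $|q|^2\ge\eta$ and $Q_i=o(1)$, so another overlap exceeds $|q_i|$ in absolute value. Thus $T_i\le e^{K'L_N}$ w.h.p. for every $K'>K\lambda_i/\lambda_1$. Neither upper bound uses boundedness or concavity. ∎

**Proof of Theorem 3.** All estimates are uniform in the initial state. By the Markov property, we may therefore replace $n$ by a smaller number of steps.

(a) We may take $n=\lfloor e^{K'L_N}\rfloor$ with $K\lambda_2^+/\lambda_1<K'<K$. Apply Lemma S8 with $\mathcal I=\{2,\dots,d\}$ and a slightly smaller exponent. W.h.p., before step $n/2$ the chain reaches a state with $\sum_{j>1}Q_j=o(1)$ and $Q_1$ in a fixed compact subinterval of $(0,Q_1^*)$. By Lemma S9 with $i=1$, it then stays in $\mathcal D$ up to step $n$.

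Now use the function (S-12) with the parameter $\theta=\frac12\beta_0\mu K_0N^{1/3}$. By (S-15) and (T1), Lemma S2 applies at every state. By (S-14), Lemma S3 holds with $M_0=M_1+1$.

Fix $t>0$. At step $n-\lfloor tN\rfloor$, at least $n/3$ steps have elapsed since the visit above. So (S-9) gives $\Psi\le M_1+2$ at that step w.h.p. Consequently,
$$R=O(\delta^2),\qquad e^{-M_1-3}\le Q_1\le Q_1^*+3\eta .$$
Solutions on the first axis that start in this interval converge to $Q_1^*$ uniformly. Apply finite-time convergence to the last $\lfloor tN\rfloor$ steps, and then let $t\to\infty$.

(b) We may assume $\log n\le L_N$. Fix a small $\eta>0$. By Lemma S6(a) and repetition, the chain reaches $|q|^2\le\eta$ before step $n$ w.h.p. Since $\lambda_1<0$, the function $\Psi=|q|^2$ satisfies $\dot\Psi\le\frac12\lambda_1\Psi$ near the origin. Lemma S4(b) keeps $|q|^2<3\eta$ up to step $n$, and $\eta$ is arbitrary.

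The assertion about invariant laws follows by starting the chain from such a law. ∎
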